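# Peak-constrained, Final-state Control of Parabolic PDEs: a Cubic Barrier for Lagrange Multipliers and Semidefinite Programs of Polylogarithmic Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the size of the convex programs needed to solve a peak-constrained, final-state control problem is examined. The problem involves a second-order parabolic PDE, finitely many time-dependent controls and a quadratic cost with control weight $\rho>0$. Corrêa, López-Flores and Madureira treat it by means of piecewise-linear Lagrange multipliers.

It is first shown that, unless the impulse response is constant, every $N$-dimensional linear class of multipliers leaves a duality gap of at least $cN^{-3}$ for some target in a fixed bounded set. For a fixed Galerkin model, piecewise-linear multipliers attain this order.

A semidefinite program is then constructed which has error at most $\varepsilon(1+\|\theta\|)$ for all targets $\theta$. Its order is $O(1+1/\rho)$ times a fixed power of $\log(2/\varepsilon)$, uniformly in the Galerkin dimension. The main step is an exact semidefinite formulation for piecewise-polynomial impulse responses. For the one-dimensional heat equation (HEq) actuated on an interval, a positive power of $\log(1/\varepsilon)$ is shown to be necessary.

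## 1. Introduction

Open-loop steering of a parabolic equation towards a prescribed final state, by finitely many scalar signals, was studied by Corrêa, López-Flores and Madureira [3]. After a Galerkin approximation, their unconstrained problem reduces exactly to a Lyapunov equation. Under peak-value constraints a second approximation is made: the Lagrange multipliers are taken to be piecewise linear in time, which yields a quadratic program. The resulting duality gaps are assessed numerically in [3], and reach 8.8% in one example.

It is natural to ask how far this second step can be improved, either by choosing better multipliers or by using another kind of convex program. Both questions are answered here for programs whose constraints are fixed before the target is known.

Better multipliers do not improve the rate. Apart from a trivial case, accuracy $\varepsilon$ on a suitable bounded set of targets requires at least $c\varepsilon^{-1/3}$ parameters in any linear class. On the other hand, for every fixed positive control weight, a semidefinite program (SDP) of size polynomial in $\log(1/\varepsilon)$ suffices.

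The material is arranged as follows. Section 2 states the problem and discusses earlier work. Section 3 determines the best rate for linear classes of multipliers. Section 4 gives an exact SDP for piecewise-polynomial impulse responses, which Section 5 applies to parabolic equations. Section 6 uses the HEq to show the limits of this approach. All proofs are collected in the Appendix.

## Notation

- $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.
- $\operatorname{sat}_\kappa x$ – the point of $[-\kappa,\kappa]$ nearest to $x$.
- $h_\kappa(x)=x^2-(|x|-\kappa)_+^2$ – the Huber function, for which $h_\kappa'=2\operatorname{sat}_\kappa$.
- $\mathcal P_d$ – real polynomials of degree at most $d$. Throughout, $d\ge2$ is even.
- $\mathbb S^r$, $\mathbb S^r_+$ – real symmetric, and positive semidefinite, $r\times r$ matrices.
- $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ – norm and inner product of the relevant $L_2$ space.
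- $c$, $C$ – positive constants which may change from line to line.

## 2. Background and Problem Formulation

Dual approximation of constrained control problems by piecewise-polynomial multipliers was analyzed by Hager [7], who obtained algebraic rates. Semidefinite methods have been used for time-domain constraints [1], for moment problems with bounded densities [12], and for mean-square reconstruction of densities [9]. These works restrict the signals to finite-dimensional families or use hierarchies of relaxations. Conic approximations of logarithmic size are known for other objects, notably the second-order cone [2] and the matrix logarithm [4]. No such bound appears to be available for the problem below.

As in [3], let $\Omega$ be a bounded domain. Let $-A$ be the operator on $L_2(\Omega)$ associated with a bounded bilinear form on $H_0^1(\Omega)$ which satisfies Gårding's inequality. Symmetry is not assumed. For a finite-dimensional $X_K\subset H_0^1(\Omega)$, let $A_K$ be the Galerkin approximation of $A$, and $P_K$ the orthogonal projection onto $X_K$.

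Given actuators $\beta_1,\dots,\beta_m\in L_2(\Omega)$, the control-to-final-state operator is

$$
Tu=\sum_{i=1}^m\int_0^{t_F}k_i(t)u_i(t)\,dt,\qquad (T^*y)_i(t)=\langle k_i(t),y\rangle. \tag{2.1}
$$

The (time-reversed) *impulse responses* are $k_i(t)=e^{(t_F-t)A}\beta_i$ for the PDE, and $k_i(t)=e^{(t_F-t)A_K}P_K\beta_i$ for a Galerkin model.

Fix $\rho>0$ and $\mu_1,\dots,\mu_m>0$. Let $\mathcal U$ be the set of controls with $|u_i(t)|\le\mu_i$ a.e. The *target* $\theta\in L_2(\Omega)$ is the desired final state minus the uncontrolled one. Problems $II$ and $II_K$ of [3] both have the form

$$
\underline{\text{Prob. }P}:\qquad V(\theta)=\min_{u\in\mathcal U}\mathcal J(u),\qquad \mathcal J(u)=\|Tu-\theta\|^2+\rho\|u\|^2 .
$$

The unique minimizer is denoted by $u_c$. With $\kappa_i=\rho\mu_i$, define

$$
\Psi(y)=\|y\|^2+\frac1\rho\sum_{i=1}^m\int_0^{t_F}h_{\kappa_i}\big((T^*y)_i\big)\,dt,\qquad u[y]_i=\frac1\rho\operatorname{sat}_{\kappa_i}(T^*y)_i .
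$$

The following standard duality relation holds for any square-integrable $k_i$.

**Proposition 2.1.** $V(\theta)=\max_y\{2\langle\theta,y\rangle-\Psi(y)\}$. The maximizer is the unique solution of $\theta=y+Tu[y]$, and $u_c=u[y]$. $\nabla$

By an *SDP of order $r$* is meant a problem of the form

$$
\underline{\text{Prob. }S}:\qquad W(\theta)=\|\theta-\Pi\theta\|^2+\sup\big\{2\langle\theta,y(Z)\rangle-v(Z):\ Z\in\mathcal Z\cap\mathbb S^r_+\big\}.
$$

Here $\Pi$ is the orthogonal projection onto a finite-dimensional space $Y\subset L_2(\Omega)$, and $\mathcal Z$ is an affine subspace of $\mathbb S^r$. The maps $y:\mathcal Z\to Y$ and $v:\mathcal Z\to\mathbb R$ are affine. None of these data may depend on $\theta$. The SDP has *accuracy* $\varepsilon$ if

$$
|W(\theta)-V(\theta)|\le\varepsilon(1+\|\theta\|)\qquad\forall\,\theta\in L_2(\Omega), \tag{2.2}
$$

and it is *exact* if $W=V$.

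## 3. Linear Classes of Lagrange Multipliers

For $\lambda=(\lambda_a,\lambda_b)\in L_2(0,t_F)^{2m}$ and $\mu=(\mu_1,\dots,\mu_m)$, the dual functional of [3] is

$$
\varphi(\lambda)=\inf_{u\in L_2(0,t_F)^m}\big\{\mathcal J(u)-2\langle\lambda_a,\mu+u\rangle-2\langle\lambda_b,\mu-u\rangle\big\}.
$$

The gap left by a linear subspace $\Lambda\subset L_2(0,t_F)^{2m}$ is

$$
\operatorname{gap}(\theta,\Lambda)=V(\theta)-\sup\{\varphi(\lambda):\lambda\in\Lambda,\ \lambda\ge0\}.
$$

The first result bounds this gap from below for all subspaces at once.

**Proposition 3.1.** Consider the PDE or a fixed Galerkin model, and assume that some $k_i$ is not constant in time. There exist $c>0$, a compact interval $\Gamma$ of positive length and a continuous family of targets $(\theta_\gamma)_{\gamma\in\Gamma}$ with the following property. For every $N\ge1$ and every $\Lambda$ with $\dim\Lambda\le N$,

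$$
\operatorname{gap}(\theta_\gamma,\Lambda)\ge cN^{-3}
$$

for all $\gamma$ in a set of measure at least $|\Gamma|/6$. $\nabla$

**Remark 3.1.** Given any sequence $\Lambda_N$ with $\dim\Lambda_N\le N$, the upper limit of these sets also has measure at least $|\Gamma|/6$. Hence there are fixed targets whose gap is at least $cN^{-3}$ for infinitely many $N$. Multipliers adapted to the target are not covered by the proposition. $\nabla$

The matching upper bound is an interpolation estimate of the kind found in [7].

**Proposition 3.2.** Fix a Galerkin model and a bounded set of targets. Let $\Lambda$ consist of the continuous, piecewise-linear multipliers on a uniform grid with $N$ cells, so that $\dim\Lambda=2m(N+1)$. Then $\operatorname{gap}(\theta,\Lambda)\le CN^{-3}$ on that set. $\nabla$

Thus the multipliers of [3] already have the best order among linear classes, and a faster rate requires a program of a different kind.

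## 4. Exact Programs for Piecewise-polynomial Impulse Responses

If the $k_i$ are piecewise polynomial, then $\Psi$ is convex and semialgebraic on the range of $T$. These properties alone do not guarantee a semidefinite description, as Scheiderer showed [14]. The criteria of Helton and Nie [8] require smoothness, which $\Psi$ loses when saturation intervals appear or merge.

A real function $F(p,q)$ of two variables will be called a *kernel*. It is *$r$-positive* if

$$
F(p,q)=\operatorname{tr}\big(\mathbf P(p)\mathbf Q(q)\big)\quad\text{with}\quad \mathbf P(p),\mathbf Q(q)\in\mathbb S^r_+ .
$$

No regularity is required of $\mathbf P$ or $\mathbf Q$. Following the factorization principle of Gouveia, Parrilo and Thomas [5] (see also [8]), an SDP will be obtained by showing that the first-order Taylor remainder of $\Psi$ is $r$-positive.

For $\psi\in C^1(\mathbb R)$ and a compact interval $I$, put

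$$
D_I^\psi(p,q)=\int_I\big[\psi(p)-\psi(q)-\psi'(q)(p-q)\big]dt,\qquad p,q\in\mathcal P_d .
$$

The central estimate concerns a single saturation level.

**Proposition 4.1.** Let $\psi(x)=x_-^2$. There are $M,r\le Cd^C$, with $C$ absolute, such that for every $I$ both kernels

$$
M\int_I(p-q)^2dt\ \pm\ D_I^\psi(p,q)
$$

are $r$-positive. $\nabla$

The proof uses the exponential transform from the Markov moment problem [11], which also underlies the description of integrator reachable sets in [6]. That transform is nonlinear in the moments and does not involve the control energy. Here, the transforms of the sets $\{p<0\}$ and $\{q<0\}$ are joined by a segment. This gives a Cauchy–Schwarz inequality between kernels, from which the Taylor remainder can be bounded. The integral formula for the logarithm and its Gauss quadrature are used as in [4], but the quadrature is exact here.

The large constant $M$ can then be made arbitrarily small, because a polynomial crosses the saturation levels in only a few cells of a fine grid.

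**Proposition 4.2.** For all $\kappa,\delta>0$ and every $I$, the kernel

$$
D_I^{h_\kappa}(p,q)+\delta\int_I(p-q)^2dt
$$

is $r$-positive with $r\le Cd^C(1+1/\delta)$, where $C$ is absolute. $\nabla$

The term $\|y\|^2$ in $\Psi$ supplies the required $\delta$, and no approximation error remains.

**Proposition 4.3.** Let $T$ be given by (2.1). Assume that $[0,t_F]$ is divided into $n$ intervals, on each of which every $k_i$ is a polynomial of degree at most $d$ with coefficients in $L_2(\Omega)$. Then Prob. $P$ has an exact SDP of order

$$
r\le C\,m\,n\,d^C\big(1+\|T\|^2/\rho\big),
$$

where $C$ is absolute. Its supremum is attained, and every optimal $Z$ gives $u_c=u[y(Z)]$. $\nabla$

**Remark 4.1.** The proposition applies with $n=1$ to finite-dimensional systems with a nilpotent state matrix, such as chains of integrators. For these systems, the continuous-time problem with both an energy cost and peak constraints is exactly a finite SDP. $\nabla$

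## 5. Approximate Solutions for Parabolic Equations

Parabolic impulse responses are analytic for $t<t_F$. They can therefore be approximated exponentially well by piecewise polynomials on a grid refined geometrically towards $t_F$. This leads to the main result.

**Proposition 5.1.** Consider the PDE or any of its Galerkin models. For every $\rho>0$ and $\varepsilon\in(0,1)$, Prob. $P$ has an SDP of accuracy $\varepsilon$ and order

$$
r\le C\,(1+1/\rho)\,\log^{C_0}(2/\varepsilon).
$$

The exponent $C_0$ is absolute. The constant $C$ depends only on $t_F$, $m$, the $\mu_i$, the $\|\beta_i\|$, and the continuity and Gårding constants of the form. In particular, it does not depend on $X_K$.

Moreover, every optimal $Z$ yields a control $\tilde u\in\mathcal U$, which is a saturated piecewise polynomial, such that

$$
\rho\|\tilde u-u_c\|^2\le\mathcal J(\tilde u)-V(\theta)\le2\varepsilon(1+\|\theta\|).\qquad\nabla
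$$

**Remark 5.1.** Like the dual scheme of [3], this program provides a feasible control together with a lower bound on the optimal cost, namely $W(\theta)-\varepsilon(1+\|\theta\|)$. It has at most $r(r+1)/2$ unknowns. On the targets of Proposition 3.1, it thus replaces at least $c\varepsilon^{-1/3}$ unknowns by a power of $\log(1/\varepsilon)$. $\nabla$

## 6. Examples and lower bounds for the HEq

Two limits to Proposition 5.1 are now presented. First, the approximation error cannot in general be removed, even after the Galerkin step.

**Proposition 6.1.** Consider a Galerkin model. Suppose that $A_K^*$ has an eigenvector $y_0$ with a real, nonzero eigenvalue, and that $\langle\beta_i,y_0\rangle\ne0$ for some $i$. Then Prob. $P$ has no exact SDP of any order. $\nabla$

This applies to the sine-basis Galerkin models of the HEq in ([3], Section 6) when the actuator is the indicator of an interval or a rectangle: take $y_0$ to be the first eigenfunction. Propositions 3.1 and 3.2 apply to the same models.

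Second, for the PDE itself, only the exponent of the logarithm in Proposition 5.1 can be improved.

**Proposition 6.2.** Consider the HEq on $(0,L)$ with Dirichlet boundary conditions. Let $m=1$, and let $\beta_1$ be the indicator of a subinterval of positive length. There is $c>0$ such that every SDP of accuracy $\varepsilon\in(0,1)$ has order

$$
r\ge c\log^{1/4}(1/\varepsilon).\qquad\nabla
$$

## 7. Concluding remarks

Two ways of reducing the peak-constrained problem of [3] to a finite convex program were compared. For a fixed Galerkin model with a nonconstant impulse response, linear classes of multipliers need of the order of $\varepsilon^{-1/3}$ parameters on sufficiently large balls of targets. For fixed $\rho>0$, semidefinite programs need only a power of $\log(1/\varepsilon)$, uniformly in the Galerkin dimension. Such a power is necessary for the one-dimensional HEq.

These results concern the size of the programs. No claim is made about the cost of assembling them or about their conditioning, and the exponent $C_0$ given by the proof is large. The best exponent is left open, as is the question of whether the factor $1/\rho$ can be removed.

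## Appendix

### Proof of Proposition 2.1

For real $x$, $\max_{|s|\le\mu_i}(2xs-\rho s^2)=h_{\kappa_i}(x)/\rho$. Hence, for $u\in\mathcal U$ and any $y$,

$$
\mathcal J(u)\ge\rho\|u\|^2+2\langle y,\theta-Tu\rangle-\|y\|^2\ge2\langle\theta,y\rangle-\Psi(y).
$$

Equality holds throughout exactly when $y=\theta-Tu$ and $u=u[y]$. The functional $\Psi$ is strongly convex, with $\nabla\Psi(y)=2y+2Tu[y]$. The right-hand side therefore has a unique maximizer, characterized by $\theta=y+Tu[y]$. $\blacksquare$

### Proof of Proposition 3.1

Let $y$ be the maximizer in Proposition 2.1. Put $\lambda^{\rm o}=T^*y-\rho u_c$ and $\mathcal Q=\rho\,\mathrm{Id}+T^*T$. Then

$$
\mathcal J(u_c+v)=V(\theta)-2\langle\lambda^{\rm o},v\rangle+\langle\mathcal Qv,v\rangle .
$$

Minimizing the Lagrangian over $v$ gives, with $e=\lambda_b-\lambda_a-\lambda^{\rm o}$,

$$
V(\theta)-\varphi(\lambda)=2\langle\lambda_a,\mu+u_c\rangle+2\langle\lambda_b,\mu-u_c\rangle+\langle\mathcal Q^{-1}e,e\rangle. \tag{A.1}
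$$

For $\lambda\ge0$ this is at least $\|e\|^2/(\rho+\|T\|^2)$.

Choose $y_0$ and $i$ so that $p=(T^*y_0)_i$ is not constant. This function is smooth on $[0,t_F)$. After changing the sign of $y_0$ if necessary, there is a compact interval $I\subset[0,t_F)$ of positive length on which $p>0$ and $p'\neq0$. Define

$$
\Gamma=p(I),\qquad y_\gamma=(\kappa_i/\gamma)y_0,\qquad\theta_\gamma=y_\gamma+Tu[y_\gamma].
$$

For the target $\theta_\gamma$, one has $\lambda_i^{\rm o}=(\kappa_i/\gamma)(p-\gamma)_+$ on $I$. Let $\Lambda'$ be the space of restrictions to $I$ of $(\lambda_b-\lambda_a)_i$, for $\lambda\in\Lambda$. Then $\dim\Lambda'\le N$, and (A.1) gives

$$
\operatorname{gap}(\theta_\gamma,\Lambda)\ge c\,\eta(\gamma)^2,\qquad\eta(\gamma)=\operatorname{dist}_{L_2(I)}\big((p-\gamma)_+,\Lambda'\big).
$$

The function $\eta$ is estimated by an orthogonality argument familiar from the theory of widths [13]. Put $h=|\Gamma|/(12N)$ and fix $s\in[0,h)$. For $0\le j<4N$, let $\gamma_j=\min\Gamma+s+3jh$ and

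$$
\chi_j=(p-\gamma_j)_+-2(p-\gamma_j-h)_++(p-\gamma_j-2h)_+ .
$$

These functions have disjoint supports in $I$, and $\|\chi_j\|^2\ge2h^3/(3\max_I|p'|)$.

Let $\Pi'$ be the orthogonal projection onto $\Lambda'$. Bessel's inequality gives $\sum_j\|\Pi'\chi_j\|^2/\|\chi_j\|^2\le N$. Thus at least $2N$ indices satisfy $\operatorname{dist}(\chi_j,\Lambda')^2\ge\|\chi_j\|^2/2$. For each such index, $\eta\ge\frac14\operatorname{dist}(\chi_j,\Lambda')$ at one of the levels $\gamma_j$, $\gamma_j+h$, $\gamma_j+2h$.

Consequently, $\eta^2\ge cN^{-3}$ at no fewer than $2N$ of the points $\min\Gamma+s+lh$, $0\le l<12N$. Integrating over $s$ shows that this inequality holds on a set of measure at least $2Nh=|\Gamma|/6$. $\blacksquare$

### Proof of Proposition 3.2

Let $p=T^*y$, where $y=\theta-Tu_c$. Since $\|y\|^2\le\mathcal J(0)=\|\theta\|^2$, the $p_i$ are uniformly bounded in $C^2[0,t_F]$.

The functions $\pm p_i-\kappa_i$ lie in a fixed finite-dimensional space of entire functions. By compactness of its unit sphere and Hurwitz's theorem, its nonzero elements have a uniformly bounded number of zeros in $[0,t_F]$.

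Let $\lambda_{b,i}$ and $\lambda_{a,i}$ be the piecewise-linear interpolants of $(p_i-\kappa_i)_+$ and $(-p_i-\kappa_i)_+$. They are nonnegative, and

$$
\lambda_i^{\rm o}=(p_i-\kappa_i)_+-(-p_i-\kappa_i)_+ .
$$

On a cell where $p_i-\kappa_i$ does not change sign, the interpolation error is $O(N^{-2})$ and $\lambda_{b,i}(\mu_i-u_{c,i})=0$. There are only $O(1)$ other cells. On them, $\lambda_{b,i}$, $(p_i-\kappa_i)_+$ and $\mu_i-u_{c,i}$ are all $O(N^{-1})$. The same reasoning applies to $\lambda_{a,i}$. Every term of (A.1) is therefore $O(N^{-3})$. $\blacksquare$

### Rules for kernels

A kernel has *rank at most $r$* if it is a sum of $r$ products $a(p)b(q)$. The following rules hold with the two variables in either order.

**(R1)** A nonnegative function of one variable is $1$-positive. The sum of an $r$-positive and an $r'$-positive kernel is $(r+r')$-positive, and their product is $rr'$-positive.

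This follows by taking direct sums and Kronecker products.

**(R2)** If every $F(\cdot,q)$ is a sum of squares of elements of one $r$-dimensional space of functions, then $F$ is $r$-positive.

Indeed, take $\mathbf P=\mathbf u\mathbf u^{\mathrm T}$, where $\mathbf u$ lists a basis of that space. In particular, the square of a kernel of rank at most $r$ is $r$-positive. Also, a positive semidefinite quadratic form in $p-q\in\mathbb R^n$, with coefficients depending on only one of the variables, is $(n+1)$-positive.

**(R3)** If $F$ has rank at most $r$ and $|F|\le B$, then $2rB-F$ is $2r$-positive.

This is a quantitative form of an observation in ([15], Proposition 3.5). To prove it, take a basis $u_1,\dots,u_s$ of the span of the functions $F(\cdot,q)$, so that $s\le r$. These functions are bounded. Choose points $p_1,\dots,p_s$ at which $|\det[u_i(p_j)]|$ exceeds half of its supremum. By Cramer's rule,

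$$
F(p,q)=\sum_{j=1}^se_j(p)F_j(q),\qquad F_j=F(p_j,\cdot),\quad|e_j|\le2 .
$$

The claim now follows from (R1) and

$$
2B-e_jF_j=\tfrac12\big[(2+e_j)(B-F_j)+(2-e_j)(B+F_j)\big].
$$

In the next two proofs, a quantity is called *moderate* if it is at most $Cd^C$ with $C$ absolute. The notation $F\preceq F'$ means that $F'-F$ is $r$-positive for a moderate $r$. The proofs consist of a fixed number of stages, each of which adds moderately many kernels or multiplies two kernels. All bounds therefore remain moderate.

### Proof of Proposition 4.1

By an affine change of the time variable, assume $I=[0,1]$. Integrals without limits are over $[0,1]$.

**Step 1: Hankel forms.** Consider real Laurent series in $1/z$ with finitely many positive powers of $z$. Write $[g]$ for the polynomial part of such a series, and $\operatorname{Res}g$ for its coefficient of $z^{-1}$. For $F=F(\infty)+\sum_{n\ge0}F_nz^{-n-1}$, put

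$$
\mathcal L_F(z,w)=\frac{F(z)-F(w)}{w-z}=\sum_{i,j\ge0}F_{i+j}z^{-i-1}w^{-j-1}.
$$

Let $H_F(g,h)$ be the coefficient of $z^{-1}w^{-1}$ in $g(z)h(w)\mathcal L_F(z,w)$. Equivalently,

$$
H_F(g,h)=\operatorname{Res}\big([g][h]F\big).
$$

Suppose that $F$ is analytic outside $[0,1]$, including at infinity, is real on the rest of the real axis, and has $\operatorname{Im}F\le0$ in the upper half-plane. The Nevanlinna representation gives

$$
F(z)=F(\infty)+\int\frac{d\nu(t)}{z-t},
$$

with $\nu$ a positive measure on $[0,1]$ of mass $\operatorname{Res}F$. Hence $H_F(g,h)=\int[g][h]\,d\nu$ is positive semidefinite.

This applies to the exponential transform of any measurable $E\subset[0,1]$,

$$
R_E(z)=\exp\int_E\frac{dt}{z-t}=1+\frac{|E|}z+\cdots .
$$

Indeed, $R_E$ is positive on $\mathbb R\setminus[0,1]$, and its argument lies in $(-\pi,0]$ when $\operatorname{Im}z>0$.

**Step 2: three identities.** Given measurable $E,G\subset[0,1]$ and $0<\tau<1$, define

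$$
\xi=1_E-1_G,\qquad S=\tau R_E+(1-\tau)R_G,\qquad\sigma=\frac{R_G}S,\qquad\omega=\frac{R_E-R_G}S .
$$

Then $\sigma=1-\tau\omega$ and $R_E/S=1+(1-\tau)\omega$. By the restriction on the arguments of $R_E$ and $R_G$, the function $S$ has no zeros outside $[0,1]$. Step 1 thus applies also to $-1/S$, whose measure has mass $\tau|E|+(1-\tau)|G|\le1$.

Let a prime denote evaluation at $w$ instead of $z$. Clearing denominators shows that

$$
\begin{aligned}
R_G\omega-R_G'\omega'&=\sigma\sigma'(R_E-R_E')+(\tau\omega\omega'-\sigma\sigma')(R_G-R_G'),\\
SS'(\omega-\omega')&=R_G(R_E-R_E')-R_E(R_G-R_G').
\end{aligned}
$$

Together with $1/S'-1/S=(S-S')/(SS')$, these give

$$
\begin{aligned}
\mathcal L_{R_G\omega}&=\sigma\sigma'\mathcal L_{R_E}+\big[\tau(1-\tau)\omega\omega'+\tau\omega+\tau\omega'-1\big]\mathcal L_{R_G},\\
\mathcal L_\omega&=\frac{\sigma}{S'}\mathcal L_{R_E}-\frac{1+(1-\tau)\omega}{S'}\mathcal L_{R_G},\\
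\mathcal L_{-1/S}&=\frac{\tau\mathcal L_{R_E}+(1-\tau)\mathcal L_{R_G}}{SS'} .
\end{aligned}\tag{A.2}
$$

Let $\operatorname{Av}$ denote the $(d+1)$-point Gauss–Legendre rule in $\tau\in[0,1]$. It has positive weights of sum $1$ and is exact up to degree $2d+1$. Its nodes satisfy $1/\tau\le2(d+1)^2$. To see this, note that the shifted Legendre polynomial of degree $d+1$ has maximum modulus $1$ on $[0,1]$, attained at $0$. By Markov's inequality, its derivative is at most $2(d+1)^2$ in modulus.

Since $\omega=\partial_\tau\log S$,

$$
\int_0^1\omega\,d\tau=\int\frac{\xi(t)}{z-t}\,dt .
$$

Moreover, $\omega=\sum_{j\ge1}(-\tau)^{j-1}(R_E/R_G-1)^j$. Its coefficient of $z^{-n-1}$ is therefore a polynomial in $\tau$ of degree at most $n$. Hence

$$
\operatorname{Av}\operatorname{Res}(\pi\omega)=\int\xi\pi\qquad\forall\,\pi\in\mathcal P_{2d}. \tag{A.3}
$$

Call $(a,b)$ an *interlacing pair* if

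$$
a=\prod_{j=1}^{d/2}(z-t_{2j-1}),\qquad b=\prod_{j=1}^{d/2}(z-t_{2j}),\qquad0\le t_1\le\dots\le t_d\le1 .
$$

Assume that $G=\{ab<0\}$ up to a null set. Then $R_G=a/b$, so that $H_{R_G}(bg,\cdot)=0$ for every polynomial $g$.

On pairs of $\tau$-dependent series, define the positive semidefinite form

$$
\mathcal B\big((g_1,g_2),(h_1,h_2)\big)=\operatorname{Av}\big[H_{R_E}(g_1,h_1)+\tau(1-\tau)H_{R_G}(g_2,h_2)\big].
$$

Take polynomials $g$ and $e$ with $\deg g\le d/2$, $\deg e\le d$ and $|e|\le1$ on $[0,1]$. Put

$$
\mathbf x=(bg\sigma,\ bg\omega),\qquad\mathbf z=\big(e/S,\ -e/(\tau S)\big).
$$

Multiply the three lines of (A.2) by $(bg)(z)(bg)(w)$, $(bg)(z)e(w)$ and $e(z)e(w)/\tau$, respectively. Take the coefficient of $z^{-1}w^{-1}$ and apply $\operatorname{Av}$. By (A.3) and $H_{R_G}(bg,\cdot)=0$, the result is

$$
\begin{aligned}
\mathcal B(\mathbf x,\mathbf x)&=\int\xi abg^2,\\
\mathcal B(\mathbf x,\mathbf z)&=\int\xi bge,\\
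\mathcal B(\mathbf z,\mathbf z)&=\operatorname{Av}\big[\tau^{-1}H_{-1/S}(e,e)\big]\le2(d+1)^2 .
\end{aligned}\tag{A.4}
$$

**Step 3: passage to kernels.** Now let $E$ depend only on $p$, and let $G,a,b$ depend only on $q$. Let $g$ depend on only one of the two variables, and let $e$ be fixed.

The series in $\mathbf x$ and $\mathbf z$ have degree at most $d$. Their polynomial parts involve only the coefficients of $z^0,\dots,z^{-d}$ in $R_E$, $R_G$ and

$$
\frac1S=\sum_{i,j\ge0}\binom{i+j}{i}(-\tau)^i(\tau-1)^j(R_E-1)^i(R_G-1)^j .
$$

Terms with $i+j>d$ do not contribute to those coefficients. At each quadrature node, every coefficient of these polynomial parts is therefore a kernel of moderate rank.

The matrices of $H_{R_E}$ and $H_{R_G}$ on $\mathcal P_d$ each depend on one variable, and so do their square roots. Multiply the coefficient vectors by these square roots and by the square roots of the weights in $\mathcal B$. This identifies $\mathbf x$ and $\mathbf z$ with vectors of length $2(d+1)^2$, whose entries are kernels of moderate rank. The form $\mathcal B$ becomes the Euclidean inner product.

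By (R2), $|\mathbf x|^2\succeq0$ and

$$
|\mathbf x|^2|\mathbf z|^2-(\mathbf x\cdot\mathbf z)^2=\sum_{i<j}(x_iz_j-x_jz_i)^2\succeq0 .
$$

By (A.4) and (R3), $|\mathbf z|^2\preceq M_1$ for a moderate $M_1$. Multiplying this relation by $|\mathbf x|^2$ and using (A.4) gives

$$
0\preceq\int\xi abg^2,\qquad\Big(\int\xi bge\Big)^2\preceq M_1\int\xi abg^2. \tag{A.5}
$$

The reflection $t\mapsto1-t$ exchanges the roles of $a$ and $b$. The second relation thus also holds with $\int\xi age$ on its left.

**Step 4: arbitrary polynomials.** Every $q\in\mathcal P_d$ can be written as

$$
q=\sum_{j=1}^{d+2}c_ja_jb_j, \tag{A.6}
$$

where the $(a_j,b_j)$ are interlacing pairs and every nonzero term has the sign of $q$ a.e. in $[0,1]$.

To prove this, consider the unit ball of the $L_1(0,1)$ norm on $\mathcal P_d$. An extreme point $\pi$ of this ball has $d$ roots in $[0,1]$, counted with multiplicity. Otherwise $\pi=\pi_1\pi_2$, with $\deg\pi_1<d$ and $\pi_2>0$ on $[0,1]$. Choosing $t_0$ with $\int|\pi_1|(t-t_0)=0$, both polynomials $\pi\pm s\pi_1(t-t_0)$ would have norm $1$ for small $s$, a contradiction.

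For $q\neq0$, Carathéodory's theorem writes $q/\|q\|_{L_1}$ as a convex combination of at most $d+2$ extreme points. Equality in the triangle inequality gives the assertion on signs. For $q=0$, take all $c_j=0$.

Fix one decomposition (A.6) for each polynomial. From now on, let $E=\{p<0\}$ and $G=\{q<0\}$, both within $[0,1]$.

For those $q$ with $c_j>0$, (A.5) applies to $(a_j,b_j)$. For those with $c_j<0$, it applies after $E$ and $G$ are replaced by their complements, which changes the sign of $\xi$. These cases depend only on $q$, so (R1) allows them to be combined. Thus, for $g$ and $e$ as in Step 3,

$$
0\preceq\int\xi\,c_ja_jb_j\,g^2, \tag{A.7}
$$

$$
\Big(c_j\int\xi\pi e\Big)^2\preceq M_1\int\xi\,c_ja_jb_j\,|c_j|(a_j^2+b_j^2),\qquad\pi\in\{a_j^2,\ a_jb_j,\ b_j^2\}. \tag{A.8}
$$

Summing (A.7) over $j$, and then exchanging the roles of $p$ and $q$, gives

$$
\int\xi pg^2\preceq0\preceq\int\xi qg^2. \tag{A.9}
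$$

**Step 5: the Taylor remainder.** Put

$$
f=p-q,\qquad\tilde q=\sum_j|c_j|(a_j^2+b_j^2),\qquad\ell=\int\xi q\tilde q .
$$

Both $\tilde q$ and $\tilde q\pm2q=\sum_j|c_j|\big(a_j\pm\operatorname{sgn}(c_j)b_j\big)^2$ are sums of squares of polynomials of degree at most $d/2$ which depend only on $q$. Hence (A.9) gives

$$
0\preceq\ell,\qquad\pm2\int\xi q^2\preceq\ell,\qquad\ell\preceq\ell-\int\xi p\tilde q=-\int\xi\tilde qf. \tag{A.10}
$$

By (A.7), applied to the remaining terms of $\ell$, the right-hand side of (A.8) is $\preceq M_1\ell$.

Expand $f=\sum_{i=0}^df_ie_i$ in shifted Legendre polynomials with $\max_{[0,1]}|e_i|=1$. Since $\int e_i^2=1/(2i+1)$, one has $f_i^2\preceq(2d+1)\int f^2$.

Each of $\int\xi qf$ and $\int\xi\tilde qf$ is a sum of at most $n_0=2(d+1)(d+2)$ terms $f_iX$. Here $X$ is $c_j\int\xi\pi e_i$ or $|c_j|\int\xi\pi e_i$, with $\pi$ as in (A.8). Each such $X$ has moderate rank and satisfies $X^2\preceq M_1\ell$. By (R2),

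$$
\pm f_iX\preceq\frac{X^2}{2n_0M_1}+\frac{n_0M_1}2f_i^2 .
$$

Summation gives a moderate $M_2$ such that

$$
\pm\int\xi qf\preceq\frac\ell2+M_2\int f^2,\qquad\pm\int\xi\tilde qf\preceq\frac\ell2+M_2\int f^2. \tag{A.11}
$$

The last relation in (A.10) now yields $\ell\preceq\ell/2+M_2\int f^2$, that is,

$$
\ell\preceq2M_2\int f^2. \tag{A.12}
$$

Finally,

$$
D_I^\psi(p,q)=\int_Ep^2-\int_Gq^2-2\int_Gqf=\int_Ef^2+\int\xi q^2+2\int\xi qf .
$$

By (R2), $0\preceq\int_Ef^2\preceq\int f^2$. Together with (A.10)–(A.12), this gives

$$
\pm D_I^\psi\preceq(1+5M_2)\int f^2 .\qquad\blacksquare
$$

### Proof of Proposition 4.2

Let $M$ be as in Proposition 4.1. Divide $I$ into $n=\lceil4Md(d+1)^2/\delta\rceil$ equal cells $\Delta$. Write $f=p-q$, $D_\Delta=D_\Delta^{h_\kappa}$ and $\operatorname{sat}=\operatorname{sat}_\kappa$.

Since $h_\kappa(x)=x^2-(\kappa-x)_-^2-(\kappa+x)_-^2$, Proposition 4.1, applied to the pairs $(\kappa\mp p,\kappa\mp q)$, gives

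$$
D_\Delta+2M\int_\Delta f^2\succeq0. \tag{A.13}
$$

Call $\Delta$ *regular for $q$* if neither $q-\kappa$ nor $q+\kappa$ changes sign in $\Delta$. Let $\chi_\Delta(q)$ be $0$ in that case and $1$ otherwise. For each $q$, at most $2d$ cells are not regular.

Direct calculation, using $h_\kappa(x)=2x\operatorname{sat}x-(\operatorname{sat}x)^2$, shows that

$$
\begin{aligned}
D_\Delta={}&\int_\Delta(\operatorname{sat}p-\operatorname{sat}q)^2+2\int_\Delta(p-\kappa)_+(\kappa-\operatorname{sat}q)\\
&+2\int_\Delta(-p-\kappa)_+(\kappa+\operatorname{sat}q).
\end{aligned}
$$

On a regular cell, $\operatorname{sat}q$ is a polynomial of degree at most $d$. The first integral then pairs the Gram matrix of $(\operatorname{sat}p,1,t,\dots,t^d)$ with a positive semidefinite matrix depending only on $q$.

For the other two integrals, recall the Markov–Lukács theorem: an element of $\mathcal P_d$ which is nonnegative on $\Delta=[t_0,t_1]$ equals $s_0+(t-t_0)(t_1-t)s_1$, where $s_0,s_1\in\mathcal P_d$ are sums of squares. Apply it to $\kappa\mp\operatorname{sat}q$. Each integral then pairs moment matrices of nonnegative weights depending on $p$ with Gram matrices depending on $q$. Thus

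$$
(1-\chi_\Delta)D_\Delta\succeq0. \tag{A.14}
$$

Now write

$$
\begin{aligned}
D_I^{h_\kappa}+\delta\int_If^2={}&\sum_\Delta(1-\chi_\Delta)D_\Delta+\sum_\Delta\chi_\Delta\Big(D_\Delta+2M\int_\Delta f^2\Big)\\
&+\Big(\delta\int_If^2-2M\sum_\Delta\chi_\Delta\int_\Delta f^2\Big).
\end{aligned}
$$

The Legendre expansion and the Cauchy–Schwarz inequality give $\max_If^2\le(d+1)^2|I|^{-1}\int_If^2$. Hence

$$
2M\sum_\Delta\chi_\Delta\int_\Delta f^2\le\frac{4Md(d+1)^2}n\int_If^2\le\delta\int_If^2 .
$$

The last bracket is therefore a positive semidefinite quadratic form in $f$, with coefficients depending only on $q$. By (R2), (A.13) and (A.14), the whole kernel is a sum of $2n+1$ kernels, each $r$-positive with $r$ moderate. $\blacksquare$

### Proof of Proposition 4.3

The case $T=0$ is trivial. Otherwise let $Y$ be the range of $T$, so that $\dim Y\le mn(d+1)$. Since $T^*=T^*\Pi$, Proposition 2.1 gives

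$$
V(\theta)=\|\theta-\Pi\theta\|^2+\max_{y\in Y}\{2\langle\theta,y\rangle-\Psi(y)\}, \tag{A.15}
$$

and the maximizer satisfies $u[y]=u_c$.

For $y,y'\in Y$, let $p_{iI}$ and $q_{iI}$ be the polynomials $(T^*y)_i$ and $(T^*y')_i$ on an interval $I$ of the partition. With $\delta=\rho/\|T\|^2$,

$$
\begin{aligned}
&\Psi(y)-\Psi(y')-\langle\nabla\Psi(y'),y-y'\rangle\\
&\quad=\Big(\|y-y'\|^2-\frac{\|T^*(y-y')\|^2}{\|T\|^2}\Big)+\frac1\rho\sum_{i,I}\Big(D_I^{h_{\kappa_i}}(p_{iI},q_{iI})+\delta\int_I(p_{iI}-q_{iI})^2\Big).
\end{aligned}
$$

By (R2) and Proposition 4.2, this kernel equals $\operatorname{tr}(\mathbf P(y)\mathbf Q(y'))$, with positive semidefinite matrices of order $r_0\le Cmnd^C(1+\|T\|^2/\rho)$.

Consider the triples $(y,v,Z)$, with $y\in Y$, $v\in\mathbb R$ and $Z=\operatorname{diag}(Z_0,s)\in\mathbb S^{r_0+1}$, which satisfy

$$
v-\Psi(y')-\langle\nabla\Psi(y'),y-y'\rangle=s+\operatorname{tr}\big(Z_0\mathbf Q(y')\big)\qquad\forall\,y'\in Y. \tag{A.16}
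$$

These equations are affine in $(y,v,Z)$. They define an affine subspace of a finite-dimensional space, so finitely many of them suffice.

If $Z$ is positive semidefinite, the equation with $y'=y$ gives $v\ge\Psi(y)$. Conversely, if $v\ge\Psi(y)$, then $Z_0=\mathbf P(y)$ and $s=v-\Psi(y)$ solve (A.16). The feasible pairs $(y,v)$ thus form exactly the epigraph of $\Psi$ on $Y$.

By strong convexity, $\nabla\Psi$ maps $Y$ onto $Y$. It follows that (A.16) determines $(y,v)$ uniquely from $Z$, and hence as an affine function of $Z$. Substituting this description into (A.15) gives an exact SDP of order $r_0+1$ with the stated properties. $\blacksquare$

### Proof of Proposition 5.1

By continuity of the form and Gårding's inequality, there is $c_0\ge0$ such that $c_0-A$ and all the $c_0-A_K$ are m-sectorial with vertex $0$ and a common half-angle smaller than $\pi/2$. Such operators define semigroups which are analytic and contractive in the complementary sector ([10], Theorem IX.1.24). Thus there is $\vartheta\in(0,\pi/2)$, independent of $X_K$, such that $e^{zA}$ and $e^{zA_K}$ are analytic for $|\arg z|\le\vartheta$, $z\neq0$, with norms at most $e^{c_0\operatorname{Re}z}$.

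It follows that $g_i(s)=k_i(t_F-s)$ is analytic and bounded by $C$ on each disc $|s-s_0|\le s_0\sin\vartheta$, for $0<s_0\le t_F$. Put $\eta=1-\frac12\sin\vartheta$. By Cauchy's estimates, the Taylor polynomial of degree $d$ at $s_0$ approximates $g_i$ within $C2^{-d}$ on $[\eta s_0,s_0]$.

Use these polynomials for $s_0=\eta^jt_F$, $0\le j<d$, and use zero on $[0,\eta^dt_F]$. This defines an operator $\tilde T$ as in Proposition 4.3, with $n=d+1$ and

$$
\|T-\tilde T\|\le C\big(2^{-d}+\eta^{d/2}\big),\qquad\|T\|,\|\tilde T\|\le C .
$$

Let $\tilde{\mathcal J}$ be the corresponding cost. For $u\in\mathcal U$,

$$
|\mathcal J(u)-\tilde{\mathcal J}(u)|=\big|\langle(T-\tilde T)u,\ Tu+\tilde Tu-2\theta\rangle\big|\le C\|T-\tilde T\|(1+\|\theta\|).
$$

This is at most $\varepsilon(1+\|\theta\|)$ for some even $d\le C\log(2/\varepsilon)$. The exact SDP for $\tilde T$ then has accuracy $\varepsilon$ for $T$, and it has the stated order.

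An optimal $Z$ yields the minimizer of $\tilde{\mathcal J}$ on $\mathcal U$, namely

$$
\tilde u_i=\rho^{-1}\operatorname{sat}_{\kappa_i}\big(\tilde T^*y(Z)\big)_i .
$$

Applying the bound on $|\mathcal J-\tilde{\mathcal J}|$ at $\tilde u$ and at $u_c$ gives $\mathcal J(\tilde u)\le V(\theta)+2\varepsilon(1+\|\theta\|)$. Finally, expanding $\mathcal J$ about $u_c$ and using $\langle\nabla\mathcal J(u_c),\tilde u-u_c\rangle\ge0$ gives $\mathcal J(\tilde u)-V(\theta)\ge\rho\|\tilde u-u_c\|^2$. $\blacksquare$

### Proof of Proposition 6.1

Suppose that an exact SDP exists. By the Tarski–Seidenberg theorem, $V$ is then semialgebraic on $X_K$. For $y\in X_K$, Proposition 2.1 gives

$$
\Psi(y)=\max_{\theta\in X_K}\{2\langle\theta,y\rangle-V(\theta)\},
$$

the maximum being attained at $\theta=y+Tu[y]$. Thus $s\mapsto\Psi(sy_0)$ is semialgebraic.

Let $\nu\neq0$ be the eigenvalue. Then $(T^*y_0)_i(t)=\langle\beta_i,y_0\rangle e^{\nu(t_F-t)}$. Discard the indices for which this function vanishes. For the others, let $0<\alpha_i<\alpha_i'$ be the extreme values of its modulus on $[0,t_F]$. For $s>0$,

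$$
\Psi(sy_0)=s^2\|y_0\|^2+\frac1{\rho|\nu|}\sum_i\int_{s\alpha_i}^{s\alpha_i'}\frac{h_{\kappa_i}(x)}x\,dx .
$$

The integrand equals $x$ for $x\le\kappa_i$, and $2\kappa_i-\kappa_i^2/x$ for $x\ge\kappa_i$.

Take $s$ in a short interval just to the right of $\min_i\kappa_i/\alpha_i'$. Every lower limit is then below its $\kappa_i$, and at least one upper limit is above it. On this interval, $\Psi(sy_0)$ is a polynomial minus $c\log s$, with $c>0$. Such a function is not semialgebraic, a contradiction. $\blacksquare$

### Proof of Proposition 6.2

Consider an SDP of order $r$ which satisfies (2.2). The vectors $y(Z)$ span $Y$. Otherwise $W$ would be constant along a line in $Y$, whereas $V$ grows quadratically. Hence $\dim Y\le r(r+1)/2+1\le2r^2$.

Let $\theta_0\perp Y$ be a unit vector. Then $W(s\theta_0)=s^2+W(0)$, while

$$
V(s\theta_0)\le s^2-2s\langle Tu,\theta_0\rangle+C\qquad\forall\,u\in\mathcal U .
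$$

Letting $s\to\infty$ in (2.2) and maximizing over $u$ gives

$$
2\mu_1\|T^*\theta_0\|_{L_1(0,t_F)}\le\varepsilon. \tag{A.17}
$$

Let $\phi_j$ be the normalized sine eigenfunctions, with eigenvalues $-j^2\nu$, where $\nu>0$. Put $b_j=\langle\beta_1,\phi_j\rangle$. Then

$$
jb_j=c\,(\cos j\gamma_1-\cos j\gamma_2)\qquad\text{for some }0\le\gamma_1<\gamma_2\le\pi .
$$

This sequence is bounded and has a positive mean square. Therefore $|b_j|\ge c/j$ on a set of indices of positive lower density. For some $n\le Cr^2$, more than $2r^2$ of these indices are at most $n$. A unit vector $\theta_0=\sum_j\zeta_j\phi_j$, supported on them, can thus be chosen orthogonal to $Y$.

With $x=e^{-\nu(t_F-t)}$,

$$
(T^*\theta_0)(t)=\sum_j\zeta_jb_jx^{j^2}.
$$

This polynomial in $x$ has degree at most $n^2$, and its coefficient vector has Euclidean norm at least $c/n$. Expansion in the Legendre polynomials of $[e^{-\nu t_F},1]$ shows that this norm is at most $C^{n^2}$ times the $L_1$ norm of the polynomial on that interval. Since $dt=dx/(\nu x)\ge dx/\nu$, it follows from (A.17) that

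$$
\varepsilon\ge e^{-Cn^2}\ge e^{-Cr^4}.
$$

Hence $r\ge c\log^{1/4}(1/\varepsilon)$. $\blacksquare$
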